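# LatentBoost: Learning Causal Structure with Hidden Variables from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the complete Markov equivalence class of a sparse linear Gaussian causal model with hidden variables can be learned from a number of samples logarithmic in the number $n$ of observed variables. Earlier high-dimensional guarantees gave up completeness, or assumed small separating sets or decaying correlations. The obstacle is that, even at degree four, two non-adjacent variables may be separated only by sets of size linear in $n$. We avoid it with the sparsity boost of Brenner and Sontag, which uses a Type II error probability to certify that a dependence is weaker than any edge. We prove that if every variable has some noise of its own, then every non-adjacent pair has such a certificate, of size independent of $n$. Under restricted strong faithfulness and bounded degree, the resulting sample bound is the usual one for fully observed models plus a constant. For finite alphabets, in contrast, bounded degree and strong edges can leave a requirement of $\Omega(n)$ samples.

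## 1 Introduction

How much data is needed to learn causal structure when some of the causes are never measured? Conditional independencies among the observed variables identify an equivalence class of graphs, represented by a partial ancestral graph (PAG). In applications such as genomics there are far more variables than samples. Without hidden variables this is manageable, since a sparse Gaussian model with sufficiently strong edges can be learned from $O(\log n)$ samples.

With hidden variables, the two standard methods each lose something. The FCI algorithm (Spirtes *et al.*, 2001; Zhang, 2008) finds the complete PAG. Its guarantee requires certain candidate separating sets to be smaller than the sample size, and bounded degree does not make them small. The RFCI algorithm (Colombo *et al.*, 2012) uses only small sets, but it can keep false edges even with unlimited data. To our knowledge it has remained open whether sparsity of the graph, with conditions on signal and noise, suffices to recover the *complete* PAG in high dimensions.

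We answer this question positively for linear Gaussian models. Our starting point is the *sparsity boost* of Brenner & Sontag (2013), designed for fully observed Bayesian networks. It rewards the absence of an edge by the negative log-probability that a real edge would look as weak as the data suggest. A large boost does not require independence, so its conditioning set need not be a separating set. This freedom reduces the size of the sets from $\Omega(n)$ to $O(1)$.

The paper makes three contributions: a theorem that small approximate separating sets exist, an algorithm with logarithmic sample complexity built on it, and lower bounds showing that neither exact separating sets nor general discrete models allow the same conclusion.

## 2 Background

Let $V$ be a set of $n$ observed variables. A *causal diagram* $\mathcal D$ on $V$ has directed, bidirected and undirected edges, and no directed cycles. The undirected edges lie inside a possibly empty set $U$, whose vertices receive no arrowheads. A pair may carry both a directed and a bidirected edge. Vertices joined by a bidirected edge are *spouses*. Parents $\mathrm{Pa}(\cdot)$, ancestors $\mathrm{An}(\cdot)$, descendants and spouses refer to $\mathcal D$ unless we say otherwise. Each vertex is its own ancestor and descendant.

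The data follow the model

$$X_U\sim\mathcal N(0,\Lambda^{-1}),\qquad X_v=\sum_{w\in \mathrm{Pa}(v)}f_{vw}X_w+\epsilon_v\quad(v\notin U).\tag{1}$$

Here $\epsilon\sim\mathcal N(0,\Omega)$ is independent of $X_U$. The matrices $\Lambda$ and $\Omega$ are positive definite, with off-diagonal entries supported on the undirected and bidirected edges respectively.

Eliminating the hidden variables from any linear Gaussian DAG gives a model of this form. Every Gaussian ancestral graph model also has this form, including those that describe selection bias (Richardson & Spirtes, 2002, Section 8). We write $\rho(A,B\mid S)$ for a partial correlation, always with $S\subseteq V\setminus\{A,B\}$.

An interior vertex of a path is a *collider* if both of its edges on the path point into it. A set $S$ *separates* $A$ and $B$ if every path between them has a non-collider in $S$ or a collider with no descendant in $S$. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. In particular, a single edge is inducing.

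The *maximal ancestral graph* (MAG) $G$ of $\mathcal D$ joins $A$ and $B$ exactly when $\mathcal D$ has an inducing path between them. This is equivalent to the absence of a separating set (Richardson & Spirtes, 2002, Theorem 4.2). The edge has a tail at $A$ if $A\in\mathrm{An}(B)$ or $A$ meets an undirected edge, and an arrowhead otherwise. The PAG consists of the skeleton $\mathrm{Skel}(G)$ and the edge marks shared by all MAGs Markov equivalent to $G$.

A *discriminating path for $W$* in $G$ is a path $(A,Q_1,\dots,Q_j,W,B)$ in which $A$ and $B$ are non-adjacent and each $Q_i$ is a collider on the path and a parent of $B$ in $G$. We allow $j=0$, which gives the unshielded triples. We use the following published result.

**Fact 1** (Zhang, 2008). *On a discriminating path, $W$ belongs to no separating set for $A,B$ if it is a collider, and to every such set otherwise. Given $\mathrm{Skel}(G)$ and one separating set for each non-adjacent pair, the FCI orientation rules R0–R10 place only marks of $G$ and terminate with the PAG. They consult the sets only to ask whether $W$ belongs to the set for $(A,B)$, for a path that the marks already placed show to be discriminating.*

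## 3 LatentBoost: Sparsity Boosts without Separating Sets

Fix an edge strength $\lambda\in(0,1)$. Let $r$ be the uncentered sample correlation of $\nu$ independent centered Gaussian pairs whose true correlation is $\lambda$. The test that accepts independence when $|r|\le t$ has Type II error

$$\beta^\lambda_\nu(t):=\Pr\{|r|\le t\}.$$

Following Brenner & Sontag (2013), we put the threshold at the observed statistic. For a sample partial correlation $\hat\rho$ computed from $N$ observations, define

$$\mathrm{boost}(A,B\mid S):=-\ln\beta^\lambda_{N-|S|}\big(|\hat\rho(A,B\mid S)|\big).\tag{2}$$

The boost is taken to be zero if $N-|S|<2$. Fix an error probability $\delta\in(0,1)$. A triple $(A,B,S)$ in a family $\mathcal T$ is a *certificate* if its boost is at least $\ln(4|\mathcal T|/\delta)$.

The algorithm takes integers $d\le s$ and two independent samples of size $N$.

1. Let $\mathcal T_1$ contain all triples with $|S|\le d$. Using the first sample, delete from the complete graph every pair that has a certificate in $\mathcal T_1$. Call the remaining graph $H$.
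2. Let $\mathcal T_2$ contain all triples such that $A$ and $B$ are adjacent in $H$, $|S|\le s$, and $S\cup\{A\}$ induces a connected subgraph of $H$. Both orders of each pair are included. Using the second sample, delete every pair that has a certificate in $\mathcal T_2$.
3. For each deleted pair, record the set of one certificate. Apply the FCI orientation rules, with the recorded sets in place of separating sets.

**Related work.** Claassen *et al.* (2013) showed that, at maximum degree $\Delta$, the PAG can be found with $O(n^{2\Delta+4})$ calls to an independence oracle. Those calls may condition on linearly many variables.

Inexact separating sets were used for undirected models by Anandkumar *et al.* (2012) and for DAGs by Sondhi & Shojaie (2019). The closest work is the local FCI algorithm of Chen *et al.* (2023), which brings this approach to hidden variables. These analyses assume that long paths contribute little, or derive this from a summability condition on the edge weights. Our Theorem 2 needs no such condition. Its proof uses the polynomial approximation argument behind the conjugate gradient bound and the decay estimates of Demko *et al.* (1984). We apply that argument to the error covariance alone, so the directed coefficients play no part.

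**Why the Type II error is needed.** A test at a fixed significance level eventually detects every nonzero dependence. If no small set separates a pair, more data therefore forces such a test to use larger sets. The boost of a sufficiently good approximate separating set instead grows linearly in $N$. Thresholds proportional to $\lambda$ already appear in the analysis of Kalisch & Bühlmann (2007). Calibrating by (2) also protects the true edges at every sample size.

## 4 Logarithmic Sample Complexity of LatentBoost

### 4.1 Statement of Main Results

We use an integer $d\ge1$ and a number $\gamma\in(0,1]$ to describe sparsity and noise.

**(A1) Sparsity.** Every vertex has at most $d$ neighbors in $G$ that are not its descendants.

For a DAG this bounds the in-degree. The maximum degree $\Delta$ of $G$ may be much larger than $d$.

**(A2) Private noise.** $\Omega\succeq\gamma\,\mathrm{diag}(\sigma_v^2)$, where $\sigma_v^2=\max\{\mathrm{Var}X_v,\mathrm{Var}\,\epsilon_v\}$.

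In a linear DAG with hidden variables, $\epsilon_v$ is the sum of the independent noise $e_v$ of $X_v$ and a contribution from the hidden variables. Thus (A2) holds whenever $\mathrm{Var}\,e_v\ge\gamma\sigma_v^2$ for every observed $v$. The number and arrangement of the hidden variables do not matter.

Set

$$k_0=\left\lceil\frac12\sqrt{\frac{d+1}{\gamma}}\,\ln\frac8\lambda\right\rceil,\qquad s=(d+1)^{k_0},\qquad D=\Delta+1+\frac{16(d+1)}{\gamma\lambda^2}.\tag{3}$$

The last two assumptions concern sets with $|S|\le s$.

**(A3) Edge strength.** If $A$ and $B$ are adjacent in $G$, then $|\rho(A,B\mid S)|\ge\lambda$.

**(A4) Orientation strength.** For every discriminating path for $W$ from $A$ to $B$, we have $|\rho(A,B\mid S)|\ge\lambda$ whenever $W$ is a collider and $W\in S$, or $W$ is a non-collider and $W\notin S$.

These are the MAG versions of restricted strong faithfulness (Ramsey *et al.*, 2006; Uhler *et al.*, 2013). By Fact 1, both follow from the usual requirement that every non-separating set of size at most $s$ leave a correlation of magnitude at least $\lambda$. Unlike that requirement, they place no condition on distant pairs.

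**Theorem 1** *Run LatentBoost on data from (1), with $s$ as in (3).*

*(a) Under (A3), for every $N$, with probability at least $1-\delta$ no edge of $G$ is deleted.*

*(b) Under (A1)–(A3), suppose that*

$$N\ge s+1+\frac{200}{\lambda^2}\left[(d+2)\ln n+(2s+1)\ln D+\ln\frac{24}{\delta}\right].\tag{4}$$

*Then, with probability at least $1-\delta$, the algorithm performs at most $n^{d+2}+nD^{2s+1}$ tests and finds $\mathrm{Skel}(G)$. If (A4) also holds, then on the same event its output is the PAG of $G$.*

For fixed $d,\gamma,\lambda,\delta$, this is $O(\log n)$ samples and polynomially many tests, even when $G$ has hubs. If $\Delta$ is also bounded, then (4) is $O(d\lambda^{-2}\log n)$ plus a term independent of $n$. The leading term is the usual bound for searching all separating sets in a fully observed DAG.

The theorem rests on the following structural result, which needs no faithfulness assumption.

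**Theorem 2** *Assume (A1) and (A2), and let $k\ge1$. Every non-adjacent pair of $G$ can be ordered as $(A,B)$ so that some set $S$ satisfies*

$$|S|<(d+1)^k,\qquad |\rho(A,B\mid S)|\le2\exp\left(-2k\sqrt{\gamma/(d+1)}\right),$$

*and $S\cup\{A\}$ induces a connected subgraph of $\mathrm{Skel}(G)$.*

Three earlier guarantees provide a comparison. The FCI theorem of Colombo *et al.* (2012) requires the Possible-D-SEP sets, which contain exact separating sets, to be smaller than the sample size. On the models of Proposition 3 it therefore needs $N=\Omega(n)$, whereas Theorem 1 needs $O(\log n)$. Their RFCI theorem allows weaker sparsity, but its target can contain edges absent from $G$. Chen *et al.* (2023) rely on local sets that make non-adjacent pairs nearly independent. Theorem 2 shows that sparsity and private noise already supply such sets.

### 4.2 Overview of Proofs

Conditioning on a vertex and its parents reveals the error of that vertex. For a suitable ordering of a non-adjacent pair $(A,B)$, the best prediction of $X_A$ from the other ancestors of the pair reduces to a prediction of $\epsilon_A$ from other errors. That prediction can be made without $X_B$. Since $\Omega$ is sparse and well conditioned, the errors near $A$ predict almost as well as all of them. Once these are revealed, $X_B$ has little to add. This gives Theorem 2.

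To keep $s$ from multiplying $\log n$, we show that the first stage leaves few false edges at each vertex.

**Proposition 1** *Assume (A1) and (A2). For each $A$, at most $16(d+1)/(\gamma\lambda^2)$ non-neighbors $B$ satisfy $\min_{|S|\le d}|\rho(A,B\mid S)|>\lambda/4$.*

The statistical input is the following estimate, proved in Section 5.

**Proposition 2** *Fix a triple $(A,B,S)$. Let $\rho$ be its partial correlation, let $\nu=N-|S|$, and put $\xi_\nu=6e^{-\lambda^2(\nu-1)/200}$.*

*(a) If $|\rho|\ge\lambda$, then $\Pr\{\mathrm{boost}\ge x\}\le e^{-x}$ for all $x>0$.*

*(b) If $|\rho|\le\lambda/4$, then $\mathrm{boost}\ge-\ln\xi_\nu$ with probability at least $1-\xi_\nu$.*

### 4.3 Proofs

**Preliminaries.** By (A1), each vertex has at most $d$ parents and at most $d$ undirected neighbors.

Each vertex $v$ also has at most $d$ spouses. This is immediate if no spouse is a descendant of $v$. Otherwise, among the spouses that are descendants of $v$, let $c$ be the last in a topological order. For any other spouse $w$, the path $w\leftrightarrow v\leftrightarrow c$ is inducing, and $w$ is not a descendant of $c$. Hence $v$ and all its spouses other than $c$ are non-descendant neighbors of $c$. Applying (A1) at $c$ gives the claim.

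Rescaling variables changes no partial correlation, so we take $\sigma_v=1$ for $v\notin U$. Each row of $\Omega$ then has at most $d+1$ nonzero entries, all of magnitude at most one. With (A2), this gives

$$\gamma I\preceq\Omega\preceq(d+1)I,\qquad \mathrm{Var}X_v\le1\quad(v\notin U).\tag{5}$$

**Proof of Theorem 2.** If both vertices lie in $U$, let $S$ be the set of undirected neighbors of $A$. Then $\rho(A,B\mid S)=0$, by the local Markov property of $X_U$.

Otherwise we can order the pair so that $A\notin U$ and $A\notin\mathrm{An}(B)$. Let $T=\mathrm{An}(A)\cup\mathrm{An}(B)$ and $R=T\setminus U$. The vertex $A$ has no descendant in $T$ other than itself. Let $C$ be the set of vertices reachable from $A$ by a bidirected path in $R$ with at most $k-1$ edges, and put

$$S=(C\cup\mathrm{Pa}(C))\setminus\{A\}.$$

We have $|C|\le(d+1)^{k-1}$, so $|S|<(d+1)^k$. Clearly $S\cup\{A\}$ is connected. If $B$ belonged to $C$ or to $\mathrm{Pa}(C)$, there would be a path from $A$ to $B$ whose interior vertices are colliders in $T$. Such a path is inducing, so $B\notin S$.

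Let $M=\Omega_{RR}$, let $e$ be the coordinate vector of $A$, and define

$$g=e^\top M^{-1}e,\qquad g_C=\big((\Omega_{CC})^{-1}\big)_{AA}=\max_{\mathrm{supp}(y)\subseteq C}\big(2y^\top e-y^\top My\big).$$

Every variable in $T\setminus\{A\}$ is a linear function of $X_U$ and $\epsilon_{R\setminus A}$. This includes $X_S$, $X_B$ and the parents of $A$. Therefore

$$\mathrm{Var}(X_A\mid X_S,X_B)\ge\mathrm{Var}(\epsilon_A\mid\epsilon_{R\setminus A})=1/g.$$

On the other hand, $X_S$ determines $X_A-\epsilon_A$. It also determines $\epsilon_v$ for each $v\in C\setminus\{A\}$, because $A$ is not a parent of $v$. Therefore

$$\mathrm{Var}(X_A\mid X_S)\le\mathrm{Var}(\epsilon_A\mid\epsilon_{C\setminus A})=1/g_C.$$

Dividing the two bounds gives

$$1-\rho(A,B\mid S)^2=\frac{\mathrm{Var}(X_A\mid X_S,X_B)}{\mathrm{Var}(X_A\mid X_S)}\ge\frac{g_C}{g}.\tag{6}$$

By (5), the spectrum of $M$ lies in $[\gamma,d+1]$. Put $\kappa=(d+1)/\gamma$. Let $h$ be the Chebyshev polynomial of degree $k$ for this interval, normalized by $h(0)=1$. On the interval,

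$$|h|\le\eta:=2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\le2e^{-2k/\sqrt\kappa}.$$

The vector $y=M^{-1}(I-h(M))e$ is a polynomial of degree $k-1$ in $M$, applied to $e$. It is therefore supported in $C$, and

$$g_C\ge2y^\top e-y^\top My=e^\top M^{-1}\big(I-h(M)^2\big)e\ge(1-\eta^2)g.$$

Together with (6), this gives $|\rho(A,B\mid S)|\le\eta$. ∎

**Proof of Proposition 1.** For $B\notin U$, let $C_B$ be the bidirected component of $B$ within $\mathrm{An}(B)$, and put

$$P_B=(C_B\cup\mathrm{Pa}(C_B))\setminus\{B\},\qquad \zeta_B=\epsilon_B-\mathbb E[\epsilon_B\mid\epsilon_{C_B\setminus B}].$$

Each member of $P_B$ is a proper ancestor of $B$ and is joined to $B$ by an inducing path. Hence $|P_B|\le d$, and $P_B$ contains no non-neighbor of $B$.

The variable $\zeta_B$ is uncorrelated with $X_U$. It is also uncorrelated with the error of every proper ancestor of $B$. For ancestors in $C_B$ this holds by projection, and the remaining ancestors have no spouse in $C_B$. Since $X_B-\zeta_B$ is a linear function of $X_{P_B}$, it follows that $\zeta_B$ is the residual of $X_B$ on $X_{P_B}$. Write $z_B=\zeta_B/\sqrt{\mathrm{Var}\,\zeta_B}$. For a non-neighbor $A$ of $B$,

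$$\rho(A,B\mid P_B)=\frac{\mathrm{Cov}(X_A,z_B)}{\sqrt{\mathrm{Var}(X_A\mid X_{P_B})}}.\tag{7}$$

This is zero if $A\in U$ or $A\in\mathrm{An}(B)$. Pairs inside $U$ were treated in the proof of Theorem 2. By symmetry, it remains to count the non-neighbors $B$ for which $A,B\notin U$ and neither vertex is an ancestor of the other.

For such a pair, $P_B$ contains no descendant of $A$. Thus $X_{P_B}$ is a function of $X_U$ and the errors other than $\epsilon_A$. By (5),

$$\mathrm{Var}(X_A\mid X_{P_B})\ge1/(\Omega^{-1})_{AA}\ge\gamma.$$

Now consider the Gram matrix of the unit vectors $z_B$, $B\notin U$. Suppose $B'\ne B$ and $\mathrm{Cov}(z_B,z_{B'})\ne0$. Then neither vertex is an ancestor of the other. Moreover, $C_B$ and $C_{B'}$ intersect or are joined by a bidirected edge. This yields a bidirected path from $B$ to $B'$ within $\mathrm{An}(B)\cup\mathrm{An}(B')$, which is inducing.

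By (A1), each row of the Gram matrix therefore has at most $d+1$ nonzero entries. Its norm is at most $d+1$, and so

$$\sum_{B\notin U}\mathrm{Cov}(X_A,z_B)^2\le(d+1)\mathrm{Var}X_A\le d+1.$$

The squares of (7), over the remaining non-neighbors $B$, sum to at most $(d+1)/\gamma$. At most $16(d+1)/(\gamma\lambda^2)$ of them can exceed $\lambda^2/16$. ∎

**Proof of Theorem 1.** Call a certificate *false* if its true partial correlation has magnitude at least $\lambda$. By Proposition 2(a) and a union bound, the first stage produces a false certificate with probability at most $\delta/4$. Conditionally on the first sample, $\mathcal T_2$ is fixed, so the same bound holds for the second stage. By (A3), only a false certificate can delete an edge of $G$. This proves (a).

For (b), put $L=n^{d+2}D^{2s+1}$. Condition (4) gives $\xi_\nu\le\delta/(4L)$ for all $\nu\ge N-s$. In a family of at most $L$ triples, a fixed triple with $|S|\le s$ and $|\rho|\le\lambda/4$ therefore fails to be a certificate with probability at most $\delta/(4L)$.

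We have $|\mathcal T_1|\le n^{d+2}\le L$. For each pair that has a set of size at most $d$ with $|\rho|\le\lambda/4$, fix one such set. There are at most $n^2\le L$ pairs. With probability at least $1-\delta/2$, all these triples are certificates and the first stage has no false certificate.

Condition on a first sample for which this happens. Then $H\supseteq\mathrm{Skel}(G)$, and by Proposition 1 the maximum degree of $H$ is at most $D-1$. A connected set of at most $s+1$ vertices containing $A$ is the range of a walk of $2s$ steps from $A$, with pauses allowed. There are at most $D^{2s}$ such walks, so $|\mathcal T_2|\le nD^{2s+1}\le L$.

Theorem 2 with $k=k_0$ gives every false edge of $H$ a triple with $|\rho|\le\lambda/4$. This triple belongs to $\mathcal T_2$, because $H\supseteq\mathrm{Skel}(G)$. With conditional probability at least $1-\delta/2$, all these triples are certificates and the second stage has no false certificate. The remaining graph is then $\mathrm{Skel}(G)$.

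On this event every recorded set has $|\rho|<\lambda$. By (A4), on any discriminating path the recorded set contains $W$ exactly when $W$ is a non-collider. Run the orientation rules in the same order with the recorded sets and with true separating sets. By Fact 1 and induction on the steps, each query concerns a discriminating path of $G$ and receives the same answer in both runs. Both runs therefore end with the PAG. ∎

## 5 Computation of $\beta$ Values

**Exact distribution.** The sample partial correlation given $S$ is distributed as the sample correlation $r$ of $\nu=N-|S|$ Gaussian pairs with correlation $\rho=\rho(A,B\mid S)$ (Anderson, 2003, Section 4.3). Put $\tau(x)=x/\sqrt{1-x^2}$. Decomposing the second data vector along and orthogonally to the first gives

$$\tau(r)\overset{d}{=}\frac{\tau(\rho)\chi_\nu+Z}{\chi_{\nu-1}},\tag{8}$$

where $\chi_\nu$, $\chi_{\nu-1}$ and the standard normal $Z$ are independent. Thus, for fixed $\lambda$, the values $\beta_\nu^\lambda(t)$ depend only on $\nu$ and $t$ and can be tabulated.

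**Proof of Proposition 2.** (a) The case $\nu<2$ is trivial. Otherwise, $|a+Z|$ is stochastically increasing in $|a|$, so (8) shows that $|r|$ is stochastically increasing in $|\rho|$. At $|\rho|=\lambda$, the variable $\beta_\nu^\lambda(|r|)$ is uniform on $[0,1]$. For larger $|\rho|$ it is stochastically larger, which gives the claim.

(b) We may assume $\nu\ge5$, since otherwise $\xi_\nu>1$. By Laurent & Massart (2000, Lemma 1), each of the events $\chi_j^2\le j-2\sqrt{jx}$ and $\chi_j^2\ge j+2\sqrt{jx}+2x$ has probability at most $e^{-x}$. Taking $x=j/64$ gives $\chi_j^2/j\in[3/4,4/3]$ except with probability $2e^{-j/64}$. Also,

$$\Pr\left\{|Z|>\tfrac\lambda8\sqrt{3(\nu-1)/4}\right\}\le2e^{-3\lambda^2(\nu-1)/512}.$$

Except with probability $\xi_\nu$, we therefore have

$$\frac34\le\frac{\chi_\nu}{\chi_{\nu-1}}\le\frac32,\qquad\frac{|Z|}{\chi_{\nu-1}}\le\frac\lambda8.$$

Let $u=\tau(\lambda)\ge\lambda$ and $t_0=\tau^{-1}(u/2)$. If $\rho=\lambda$, then on this event $|\tau(r)|\ge3u/4-u/8>u/2$. Hence $\beta_\nu^\lambda(t_0)\le\xi_\nu$.

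If $|\rho|\le\lambda/4$, then $|\tau(\rho)|\le u/4$, and on the same event $|\tau(r)|\le3u/8+u/8=u/2$. Thus $|r|\le t_0$ and $\beta_\nu^\lambda(|r|)\le\xi_\nu$. ∎

**Avoiding numerical integration.** One may replace $\beta_\nu^\lambda(t)$ by the upper bound equal to $\min\{1,\xi_\nu\}$ for $t\le t_0$ and to $1$ otherwise. Proposition 2 and Theorem 1 remain valid.

## 6 Examples and Lower Bounds

**Exact separating sets can be large.** For $m\ge2$, let $G_m$ be the diagram on $n=7m+2$ vertices with edges

$$A\leftrightarrow a_1\leftrightarrow\cdots\leftrightarrow a_m,\qquad B\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_m,$$

$$x_1\to\cdots\to x_{2m}\to B,\qquad y_1\to\cdots\to y_{2m}\to A,$$

$$x_{2i}\leftarrow a_i\leftarrow b_i\to c_i\to y_{2i}\qquad(1\le i\le m).$$

It has maximum degree four and no cycle of length three or four. No edge has an arrowhead at an ancestor of its other endpoint.

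This diagram is its own MAG. To see this, suppose an inducing path from $v$ to $v'$ has interior $w_1,\dots,w_j$ with $j\ge1$. Then $w_1$ is an ancestor of $v'$ but not of $v$, and $w_j$ is an ancestor of $v$ but not of $v'$. Hence $j\ge2$, and the interior is a bidirected path of vertices that have children. By symmetry, take them all to be $a$'s. Then $v$ is an $x$ or $B$. None of these sends an arrowhead into an $a$, which is a contradiction. The same argument applies after adding the edge $A\leftrightarrow B$.

**Proposition 3** *Every set separating $A$ and $B$ in $G_m$ has at least $m$ elements. Nevertheless, $G_m$ carries an open set of models satisfying (A1)–(A4) with $d=3$, $\gamma=1/2$ and a $\lambda>0$ independent of $m$.*

*Proof.* Let $S$ separate $A$ and $B$. We show by induction that each $a_i$ has a descendant in $S$. On the path

$$A\leftrightarrow a_1\leftrightarrow\cdots\leftrightarrow a_i\to x_{2i}\to\cdots\to B,$$

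all colliders have descendants in $S$ by the induction hypothesis. So $S$ contains a non-collider of the path, and every such vertex is a descendant of $a_i$. The same holds for $c_i$. The path

$$A\leftrightarrow\cdots\leftrightarrow a_i\leftarrow b_i\to c_i\leftrightarrow\cdots\leftrightarrow B$$

then forces $b_i\in S$ for every $i$.

For the second claim, normalize the error variances to one. Choose every edge parameter in $(\theta/2,\theta)$, for a small constant $\theta$. Write $F=(f_{vw})$, $\Omega=I+J$ and $E=F+F^\top+J$. These matrices $F$, $J$ and $E$ have norm at most $4\theta$. In operator norm, uniformly in $m$,

$$\mathrm{Cov}(X)=I+E+\big(F^2+(F^\top)^2+FF^\top+FJ+JF^\top\big)+O(\theta^3).$$

The terms in parentheses sum over two-edge walks whose middle vertex is a non-collider. Taking a Schur complement gives, for $v\ne v'$ and uniformly in $S$,

$$\mathrm{Cov}(X_v,X_{v'}\mid X_S)=E_{vv'}+\sum_wE_{vw}E_{wv'}\big(\mathbf 1[w\text{ is a non-collider}]-\mathbf 1[w\in S]\big)+O(\theta^3).$$

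All conditional variances are $1+O(\theta^2)$. An adjacent pair therefore has partial correlation at least $\theta/2-O(\theta^2)$.

There are no triangles, so the only discriminating paths are unshielded triples. The endpoints of each have a unique common neighbor. In the cases covered by (A4), the magnitude is therefore at least $\theta^2/4-O(\theta^3)$. For small $\theta$, all four assumptions hold with $\lambda=\theta^2/8$. ∎

**The Gaussian rate.** For fixed $d$ and $\Delta$, the leading term of (4) has the optimal order. Let $\lambda\le1/2$, and consider the $\binom n2$ models with unit variances and a single edge of correlation $\lambda$. They satisfy (A1)–(A4) with $\gamma=3/4$. Each has KL-divergence $-\frac12\ln(1-\lambda^2)\le\lambda^2$ from $\mathcal N(0,I)$. By Fano's inequality, the average probability of identifying the edge from $N$ samples is at most $(N\lambda^2+\ln2)/\ln\binom n2$.

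**Finite alphabets.** The next construction hides a parity along a chain of hidden variables, a device familiar from Mossel & Roch (2006).

**Proposition 4** *For $n=7m+2$ there is a family of causal models with hidden variables with the following properties. Each observed variable takes at most 32 values. Each MAG has maximum degree four. Adjacent variables have conditional mutual information at least $\ln2$ given every set of other observed variables. Any procedure that finds the skeleton with probability at least $2/3$ throughout the family needs at least $m-1$ samples.*

*Proof.* Give each edge of $G_m$ an independent fair bit, recorded by both endpoints. It is generated by the parent for a directed edge, and by a hidden common cause for a bidirected edge. These bits give the required strength to all edges of $G_m$.

Each vertex records one further bit, independent of the edge bits, which we denote by the name of the vertex. All sums below are modulo two. Each $x_j$ and $y_j$ is the sum of the further bits of its parents.

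For $\sigma\in\{0,1\}^m$, define a model $P_\sigma$ on $G_m$ as follows. The $b_i$ are independent fair bits. Along the two bidirected paths place independent hidden fair bits $u_0,\dots,u_{m-1}$ and $v_0,\dots,v_{m-1}$, and set $u_m=v_m=0$. Put

$$a_i=u_{i-1}+u_i+\sigma_ib_i,\qquad c_i=v_{i-1}+v_i+\sigma_ib_i,$$

$$A=u_0+y_{2m},\qquad B=v_0+x_{2m}.$$

Then $(a,b,c)$ is uniform. Telescoping gives $x_{2m}=u_0+\sigma\cdot b$ and $y_{2m}=v_0+\sigma\cdot b$, so

$$A=B=\sum_ia_i+\sum_ic_i+\sigma\cdot b.$$

Define one more model $Q$, on $G_m$ with $A\leftrightarrow B$ added. Here $(a,b,c)$ is uniform, and $A=B$ is an independent hidden fair bit. The added edge has the required strength.

In $N$ samples, the observed vectors $b$ are linearly independent except with probability at most $2^{N-m}$. When they are independent and $\sigma$ is uniform, the $N$ values $\sigma\cdot b$ are independent fair bits. Hence $Q^N$ is within total variation distance $2^{N-m}$ of the uniform mixture of the $P_\sigma^N$. Success probability $2/3$ requires this distance to be at least $1/3$, so $N\ge m-1$. ∎

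## 7 Discussion

Under (A1)–(A4), hidden variables leave the logarithmic sample complexity of linear Gaussian structure learning intact. They can make exact separating sets very large, but a certificate only has to show that a dependence is too weak to be an edge.

The main limitation is the size of $s$. It is polynomial in $1/\lambda$ for fixed $d$ and $\gamma$, but it is superpolynomial in $d$ and large for realistic parameters. Theorem 1 therefore does not cover the regime, allowed for RFCI, in which $d$ grows as a power of $N$. We do not know whether a sample bound polynomial in all parameters is possible, or whether (A2) can be dropped. We have not evaluated the algorithm experimentally.

Proposition 4 uses noiseless parities, so it leaves room for a discrete counterpart of (A2). Any condition that yields small approximate separating sets in mutual information could be combined with a discrete sparsity boost in the same way.
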